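\documentclass[reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\re}{\operatorname{Re}}
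\newcommand{\cC}{\mathcal{C}}
\newcommand{\btheta}{\bm\theta}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Stationarization of weakly locally stationary processes]
{Stationarization of Gaussian weakly locally stationary processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the past of a centred Gaussian weakly locally stationary process
can be transformed, without knowledge of its law, into a sample that is close
in total variation to a stationary sample with the current spectral density.
Suppose that the local spectral density is bounded away from zero and infinity
and has H\"older smoothness $\beta\geq1$ in time; it may be discontinuous in
frequency. Then the longest such sample has length $T^{2\beta/(2\beta+1)}$, up
to a power of $\log T$, whereas the untransformed data in general cease to look
stationary at length $T^{2/3}$. Lengths close to $T^{4\beta/(4\beta+1)}$ are
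reached if the current spectral density is replaced by an extrapolation of its
past values. Bias reduction can therefore be carried out once, on the data, for
all procedures. In particular, a functional that is Lipschitz for the sup norm
and estimable at rate $n^{-\alpha}$, $\alpha\geq1/4$, from stationary Gaussian
data can be estimated from the past at rate $T^{-\alpha\beta/(\alpha+\beta)}$,
up to logarithms. We also give a non-Gaussian class, infinitely smooth in time,
for which no transformation goes beyond length $T^{2/3}$.
\end{abstract}

\maketitle

\section{Introduction}

Long records in economics, geophysics or signal processing are seldom
stationary, while most of the tools used to forecast them are designed for
stationary data. The usual compromise is to keep a recent stretch of the record
and to treat it as if it were stationary. The local stationarity of
\citet{Dahlhaus96} gives a meaning to this practice: the spectral density
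$f(u,\cdot)$ depends smoothly on the rescaled time $u=t/T$, and near time $t$
the series resembles a stationary one with spectral density $f(t/T,\cdot)$. It
is then natural to ask how much stationary data the past is worth. Used as they
are, the observations are worth about $T^{2/3}$, however smooth $f$ may be.
Indeed, already for independent Gaussian variables whose variance has a non-zero
slope, the Kullback--Leibler divergence between the last $n$ observations and
their stationary approximation is of order $n^3/T^2$.

Particular estimators do better. For time varying autoregressive (TVAR)
processes with $\beta$-H\"older coefficients, the minimax estimation rate is
$T^{-\beta/(2\beta+1)}$, which is the accuracy given by $T^{2\beta/(2\beta+1)}$
stationary observations. \citet{MPR05} attain it for $\beta\leq2$.
\citet{RS18} introduce weakly locally stationary processes and attain it for
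every $\beta$, for the prediction coefficients of a fixed order. They observe
that no choice of taper removes the higher order bias of the local Yule--Walker
estimator of \citet{DG98}, and they cancel this bias by Romberg's method, that
is, by combining several estimates with weights of both signs. Aggregation then
yields adaptive predictors \citep{GRS15}. Later work deals with the choice
between stationary and local forecasts \citep{KPF19}, with predictors based on
large covariance matrices \citep{DW22} and with sieve estimators of
autoregressions of growing order \citep{DZ23}. Each of these analyses concerns
one procedure. Romberg's method, for instance, needs an expansion of the
estimator in powers of the window length, and no such expansion is at hand for
a test, a model selection rule or a thresholded estimator.

We prove here that, for Gaussian processes, the extrapolation can be performed
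on the data themselves. We work in the class of \citet{RS18} with $\beta\geq1$,
where $f$ is bounded away from zero and infinity and no continuity in frequency
is required. Our main result, Theorem~\ref{thm:main}, gives a randomization that
turns the last $M$ observations into a series of length $M$ divided by a power
of $\log M$. As long as $M=o(T^{4\beta/(4\beta+1)})$, this series is close in
total variation to a stationary Gaussian one, whose spectral density is
uniformly within $O((M/T)^\beta)$ of the current one. There are two
consequences. First, the past is worth $T^{2\beta/(2\beta+1)}$ stationary
observations for all decision problems with bounded loss at once, up to a
logarithmic factor, and this exponent is optimal. Second, stationary rates
convert into locally stationary ones: for functionals that are Lipschitz for the
sup norm, a rate $n^{-\alpha}$ with $\alpha\geq1/4$ becomes
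$T^{-\alpha\beta/(\alpha+\beta)}$ up to logarithms, whatever the estimator. The
exponent of \citet{RS18} is the case $\alpha=1/2$. We also show that smoothness
in time alone is not enough. For a class of non-Gaussian processes whose law is
infinitely smooth in time, no randomization reproduces the local stationary law
on a length larger than $T^{2/3}$.

Our criterion is the deficiency of \citet{LeCam64}, and the closest results we
know of are asymptotic equivalence theorems. \citet{GNZ10} compare a stationary
Gaussian sample with a white noise model when the spectral density has
smoothness larger than $1/2$. \citet{BMR24} obtain such an equivalence for
locally stationary Gaussian series, through an approximation of the covariance
matrix in a linear space whose dimension $K$ satisfies $K^{10}\log T=o(T)$. For
such regular spectra one can expect a statement like ours to follow from the
equivalence, because white noise observations can be extrapolated linearly. In
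our class the spectral density has as many relevant parameters as there are
observations, and it cannot be estimated consistently in a uniform way. This
also separates our approach from that of \citet{DP21}, who transform a locally
stationary series by means of estimated distributions and covariances.

Several tools of the proof are borrowed. Simulating a law from coins with an
unknown bias is the Bernoulli factory problem of \citet{KO94}, and almost
positive signed kernels are used for reductions between statistical models by
\citet{LBP24}. We also use the imaginary noise device of \citet{Stefanski89},
spectral simulation as in \citet{DH87}, and a second moment computation for
mixtures of Gaussian laws of the kind found in \citet{CM13}. The construction
that extracts almost independent coins from a single non-stationary path
(Proposition~\ref{prop:signs}) is, as far as we know, new.

Section~\ref{sec:setting} describes the model and the problem.
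Section~\ref{sec:main} contains the main theorem and the lower bounds, and
Section~\ref{sec:appli} their consequences for prediction. All the longer proofs
are in the appendices.

\section{General setting}\label{sec:setting}

For a matrix $A$ we write $\|A\|$ for the spectral norm, $\|A\|_F$ for the
Frobenius norm and $\|A\|_4=(\tr (A^*A)^2)^{1/4}$, so that
$\|A\|\leq\|A\|_4\leq\|A\|_F$. For vectors and sequences, $\|\cdot\|$ is the
$\ell^2$ norm. We denote by $\TV(P,Q)=\sup_E|P(E)-Q(E)|$ the total variation
distance, and by $\KL(P\|Q)$ and $\chi^2(P\|Q)$ the usual divergences. In these
expressions a random variable stands for its law. A \emph{randomization} is a
Markov kernel, that is, a function of the data and of independent auxiliary
variables.

\subsection{Main definitions}
Throughout, $\beta\geq1$ and $k=\lceil\beta\rceil-1$. For a $k$ times
differentiable function $\phi$ on $\R$, let
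\[
|\phi|_\beta=\max_{0\leq q\leq k}\|\phi^{(q)}\|_\infty
+\sup_{0<|u-u'|<1}\frac{|\phi^{(k)}(u)-\phi^{(k)}(u')|}{|u-u'|^{\beta-k}}\;.
\]
Spectral densities are measurable, even and $2\pi$-periodic. For such a function
$f$ we set $\gamma_f(\ell)=\int_{-\pi}^\pi\rme^{\rmi\ell\lambda}f(\lambda)\,\rmd\lambda$,
and $P_n(f)$ is the law of $n$ consecutive values of the centred stationary
Gaussian process with autocovariance $\gamma_f$. For a family
$(f(u,\cdot))_{u\in\R}$ we write $\gamma(u,\ell)=\gamma_{f(u,\cdot)}(\ell)$. We
recall Definition~2.3 of \citet{RS18}, in the case $\beta\geq1$.

\begin{definition}\label{def:wls}
A real array $(X_{t,T})_{t\in\Z,T\geq T_0}$ is \emph{$(\beta,R)$-weakly locally
stationary} with local spectral density $f$ if $|f(\cdot,\lambda)|_\beta\leq R$
for all $\lambda$ and
\begin{equation}\label{eq:wls}
\left|\cov(X_{t,T},X_{t-\ell,T})-\gamma(t/T,\ell)\right|\leq R/T
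\qquad\text{for all $t,\ell\in\Z$ and $T\geq T_0$.}
\end{equation}
\end{definition}

Our assumption depends on $\beta\geq1$ and on two constants $R>f_->0$.
\begin{enumerate}[label={\sf(\textbf{M})}]
\item\label{hyp:M} The array is $(\beta,R)$-weakly locally stationary, its local
spectral density satisfies $f\geq f_-$, and $(X_{t,T})_{t\in\Z}$ is a centred
Gaussian process for each $T$.
\end{enumerate}

\begin{example}
A TVAR process with Gaussian innovations, $\beta$-H\"older parameters, a
stability margin and an innovation variance bounded from below
satisfies~\ref{hyp:M}; see \citet[Theorem~4.1]{RS18}.
\end{example}

\begin{example}\label{ex:rough}
Let $Z$ and $Z'$ be independent centred stationary Gaussian processes with
bounded spectral densities. Assume that the first density is bounded from below
and that the autocovariances of $Z'$ are $O(1/|\ell|)$. If
$|\phi|_\beta<\infty$, then $X_{t,T}=Z_t+\phi(t/T)Z'_t$ satisfies~\ref{hyp:M}
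for some $R$ and $f_-$.
\end{example}

Example~\ref{ex:rough} shows that $f(u,\cdot)$ can be arbitrarily irregular.
On the other hand, the definition forces the covariances at long lags to move
slowly. This fact, proved in Appendix~\ref{app:other}, is essential for us.

\begin{lemma}\label{lem:rigid}
Under Definition~\ref{def:wls}, for all $u,u'\in\R$ and $\ell\neq0$,
\[
|\gamma(u,\ell)-\gamma(u',\ell)|\leq 2R\,|u-u'|/|\ell|\;.
\]
\end{lemma}

\subsection{Statement of the problem}
At time $t$ a forecaster has seen $X_{t-T,T},\dots,X_{t-1,T}$ and would like to
have a sample from $P_n(f(t/T,\cdot))$ instead. Define
\begin{equation}\label{eq:deficiency}
\mathcal D_T(n)=\inf_{\mathsf K}\ \sup\
\TV\big(\mathsf K(X_{t-T,T},\dots,X_{t-1,T}),\,P_n(f(t/T,\cdot))\big)\;.
\end{equation}
The infimum is over randomizations from $\R^T$ to $\R^n$. The supremum is over
$t\in\Z$ and over the arrays satisfying~\ref{hyp:M} with $T_0\leq T$. When
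$\mathcal D_T(n)$ is small, every procedure designed for $n$ stationary
observations can be run on the output of $\mathsf K$, and its risk, for any loss
with values in $[0,1]$, is almost unchanged. Tests keep their level and power,
and confidence sets keep their coverage. We look for the largest $n$ such that
$\mathcal D_T(n)\to0$.

The two obvious methods meet obstacles. Simulating from an estimated model calls
for an estimate of about $n$ covariances with total $\ell^2$ error
$o(n^{-1/2})$. Adding up independent stretches of data adds their spectral
densities with non-negative weights, whereas extrapolation needs negative ones.

\section{Main results in the general framework}\label{sec:main}

\subsection{Extrapolation of the data}
We call $\omega_1,\dots,\omega_M$ \emph{extrapolation weights} if
\begin{equation}\label{eq:weights}
\sum_{j=1}^M\omega_j=1\;,\qquad \sum_{j=1}^M\omega_j\,j^q=0\quad(1\leq q\leq k)\;,
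\qquad\sum_{j=1}^M|\omega_j|\leq C_0\;,
\end{equation}
where $C_0\geq1$ is a constant that depends only on $k$ and is fixed in
Appendix~\ref{app:filters}. We then set
\[
\widetilde f_{t,T}(\lambda)=\sum_{j=1}^M\omega_j\,f\Big(\frac{t-j}{T},\lambda\Big)\;.
\]
By Taylor's formula, for $M<T$,
\begin{equation}\label{eq:bias}
\big\|\widetilde f_{t,T}-f(t/T,\cdot)\big\|_\infty\leq C_0R\,(M/T)^\beta\;.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\beta\geq1$, $R>f_->0$ and $\varepsilon\in(0,1)$. There are positive
constants $a$, $C$ and $M_0$, depending only on these parameters, with the
following property. For every even $M\geq M_0$ and every
$1\leq n\leq M/(\log M)^a$, there exist extrapolation weights and a
randomization $\mathsf K$ from $\R^M$ to $\R^n$ such that
\begin{equation}\label{eq:main}
\KL\Big(\mathsf K(X_{t-M,T},\dots,X_{t-1,T})\,\Big\|\,P_n(\widetilde f_{t,T})\Big)
\leq C\left(M\Big(\frac MT\Big)^{4\beta}+\frac MT+\frac{n(\log M)^a}{M}\right)
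\end{equation}
for all arrays satisfying~\ref{hyp:M}, all $t\in\Z$ and all $T\geq T_0$ with
$M\leq T^{1-\varepsilon}$.
\end{theorem}

The proof is given in Appendix~\ref{app:main}. By Pinsker's inequality, the
output is asymptotically stationary in total variation when
$M=o(T^{4\beta/(4\beta+1)})$ and $n=o(M/(\log M)^a)$.

\begin{remark}
Let us describe the construction. We draw random frequencies $\xi_i$ and produce
almost independent signs whose means are proportional to local averages of
$\widetilde f_{t,T}$ around the $\xi_i$. These signs are then converted into a
stationary sample. Signs at distant frequencies are computed from disjoint
frequency bands. Close frequencies have to share their band, and there we use the
identity
\[
\E\big[Z^p\,\overline{W_1}\cdots\overline{W_p}\big]
=p!\,\prod_{i=1}^p\E\big[Z\,\overline{W_i}\big]\;,
\]
valid for circular complex Gaussian variables. It gives an unbiased estimator of
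a product of covariances from a single realization, provided that one variable
is common to all the factors. In this way we reach the spectral density inside
the window. Its change from there to time $t$ is regular in frequency, by
Lemma~\ref{lem:rigid}, and can be read off a neighbouring unused band. Finally,
the signs do not depend on the phase of any band. This cancels the first order
effect of the correlations between bands, and accounts for the exponent $4\beta$.
\end{remark}

\subsection{Optimal length of the stationary sample}
We can now answer the question of Section~\ref{sec:setting}.

\begin{theorem}\label{thm:length}
Let $\beta\geq1$ and $R>f_->0$, let $n$ depend on $T$, and let $T\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item There is a constant $b$ such that $\mathcal D_T(n)\to0$ whenever
$n\leq T^{2\beta/(2\beta+1)}/(\log T)^{b}$.
\item If $n/T^{2\beta/(2\beta+1)}\to\infty$, then $\liminf\mathcal D_T(n)\geq1/2$.
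\end{enumerate}
\end{theorem}

Assertion (i) has no analogue for general laws. Let $\mathcal E$ be the set of
even measurable functions $e:[-1,1]\to\{-1,1\}$ with zero integral, and put
\[
p_{e,u}(x)=\frac{1+\phi(u)e(x)}{2}\;,\quad x\in[-1,1]\;,\qquad
\phi(u)=\frac12+\frac{\tanh u}{4}\;.
\]
Let the $X_{t,T}$, $t\in\Z$, be independent with densities $p_{e,t/T}$. These
arrays are centred and bounded. For each $\beta$ they are $(\beta,R)$-weakly
locally stationary, with $R$ independent of $e$ and $f\geq1/(24\pi)$. Their
stationary approximation at time $0$ is i.i.d.\ with density $p_{e,0}$.

\begin{theorem}\label{thm:nongauss}
Consider the arrays just defined, with $n\leq T$ and $T\to\infty$. If
$n/T^{2/3}\to0$, then
$\sup_{e\in\mathcal E}\TV((X_{-n,T},\dots,X_{-1,T}),p_{e,0}^{\otimes n})\to0$.
If $n/T^{2/3}\to\infty$, then
\[
\inf_{\mathsf K}\ \sup_{e\in\mathcal E}\
\TV\big(\mathsf K(X_{-T,T},\dots,X_{-1,T}),\,p_{e,0}^{\otimes n}\big)\to1\;.
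\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:other}.

\begin{remark}
We do not know whether a logarithmic factor is needed in
Theorem~\ref{thm:length}, nor whether the first term of~\eqref{eq:main} can be
removed. The exponent $a$ given by our proof is large. The randomization serves
to transfer theoretical guarantees and is not proposed as a numerical method.
\end{remark}

\section{Application to prediction}\label{sec:appli}

We first state the conversion of rates for a general functional. Let
$\|\cdot\|_*$ be a seminorm on functions of the frequency, allowed to take the
value $+\infty$. It may be a Sobolev or Besov norm, a weighted $\ell^1$ norm of
the covariances, or zero. Set
\[
\mathcal F=\{f:\ f_-/2\leq f\leq 2R,\ \|f\|_*\leq C_0R\}\;.
\]
Let $\Psi$ be a map from $\mathcal F$ to a separable metric space, Lipschitz for
the sup norm. Given estimators $\widehat\Psi_n$ based on $n$ observations and
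numbers $\alpha>0$ and $b\geq0$, let
\[
\eta_n=\sup_{f\in\mathcal F}
P_n(f)\Big(\mathrm{dist}\big(\widehat\Psi_n,\Psi(f)\big)>(\log n)^bn^{-\alpha}\Big)\;.
\]

\begin{corollary}\label{cor:rates}
Suppose either that $\alpha\geq1/4$ and $\eta_n\to0$, or that $\alpha<1/4$ and
$\eta_n\leq\exp(-n^{1-4\alpha})$ for large $n$. Then there are a constant $b'$
and randomized estimators $\widetilde\Psi_{t,T}$, based on
$X_{t-T,T},\dots,X_{t-1,T}$, such that
\[
\mathrm{dist}\big(\widetilde\Psi_{t,T},\Psi(f(t/T,\cdot))\big)
\leq(\log T)^{b'}\,T^{-\alpha\beta/(\alpha+\beta)}
\]
with probability tending to one. The convergence is uniform in $t$ and over the
arrays satisfying~\ref{hyp:M}, $T_0\leq T$ and $\sup_u\|f(u,\cdot)\|_*\leq R$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\varepsilon=\alpha/(\alpha+\beta)$,
\[
M\sim T^{\beta/(\alpha+\beta)}(\log T)^{-a-1}\;,\qquad n\sim M(\log T)^{-a-1}\;,
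\]
and run $\widehat\Psi_n$ on the output. Since $\alpha+\beta\geq1$, we have
$(M/T)^\beta=O(M^{-\alpha}(\log T)^{-a-1})$. The right-hand side
of~\eqref{eq:main} is therefore $o(\max(1,n^{1-4\alpha}))$.
By~\eqref{eq:weights} and~\eqref{eq:bias}, $\widetilde f_{t,T}\in\mathcal F$ for
large $T$. Lemma~\ref{lem:info}(i) then shows that the estimator is within
$(\log n)^bn^{-\alpha}$ of $\Psi(\widetilde f_{t,T})$ with probability tending
to one. We conclude with~\eqref{eq:bias} and the Lipschitz property.
\end{proof}

The corollary applies to the vector $\btheta_d(f)\in\ell^2$ of the best linear
prediction coefficients of any order $d\leq\infty$. To see this, let
$A_f(\lambda)=1-\sum_{j=1}^d\theta_{d,j}(f)\rme^{-\rmi j\lambda}$. The function
$A_f-A_g$ is orthogonal to $A_f$ in $L^2(f)$ and to $A_g$ in $L^2(g)$, so that
\[
\int|A_f-A_g|^2g=\int A_f\,\overline{(A_f-A_g)}\,(g-f)\;.
\]
As $\int|A_f|^2f\leq\int f$, we get
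$\|\btheta_d(f)-\btheta_d(g)\|\leq C\|f-g\|_\infty$ on $\mathcal F$, with $C$
independent of $d$. For instance, a stationary exponent $\alpha=s/(2s+1)$ with
$s\geq1/2$ for the predictor based on the whole past becomes the exponent
$1/(2+1/\beta+1/s)$.

Our second application concerns the error of this predictor, which is given by
Kolmogorov's formula
\[
\sigma^2(u)=2\pi\exp\Big(\frac1{2\pi}\int_{-\pi}^\pi\log f(u,\lambda)\,\rmd\lambda\Big)\;.
\]
It involves all the lags. Yet, with very little regularity in frequency, it can
be tracked almost as accurately as a single autoregressive coefficient.

\begin{corollary}\label{cor:sigma}
There are a constant $b'$ and randomized estimators $\widetilde\sigma^2_{t,T}$,
based on $X_{t-T,T},\dots,X_{t-1,T}$, such that
\[
\big|\widetilde\sigma^2_{t,T}-\sigma^2(t/T)\big|\leq(\log T)^{b'}\,T^{-\beta/(2\beta+1)}
\]
with probability tending to one. The convergence is uniform in $t$ and over the
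arrays satisfying~\ref{hyp:M}, $T_0\leq T$ and
$|f(t/T,\lambda)-f(t/T,\lambda')|\leq R|\lambda-\lambda'|^{1/4}$ for all
$\lambda,\lambda'$.
\end{corollary}

The proof is in Appendix~\ref{app:other}. The two arrays used there for
Theorem~\ref{thm:length}(ii) show that the exponent $\beta/(2\beta+1)$ cannot be
improved.

\appendix

\section{Useful lemmas}\label{app:lemmas}

In this appendix and the next one, $M$ is large enough and
$\Lambda=\lceil\log M\rceil$. The letter $C$ denotes constants that depend only
on $\beta,R,f_-$ and $\varepsilon$. A quantity is \emph{negligible} if it is
$O(M^{-q})$ for every $q$, uniformly in all the other variables. We write
$P\preceq Q$ when $P\leq(1+\eta)Q$ as measures, with $\eta$ negligible. This
relation is preserved by randomizations and by products of $O(M)$ factors.

\begin{lemma}\label{lem:info}
Let $P$, $Q$ and $Q'$ be probability measures.
\begin{enumerate}[label=(\roman*)]
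\item For any event $E$, $P(E)\log(1/Q(E))\leq\KL(P\|Q)+\log2$.
\item $\KL(P\|Q')\leq2\KL(P\|Q)+\log(1+\chi^2(Q\|Q'))$.
\item If $Q\leq(1+\eta)Q'$, then $\KL(P\|Q')\leq\KL(P\|Q)+\eta$.
\item If $A,A'\geq xI$ with $x>0$, then
$\KL(\mathcal N(0,A)\|\mathcal N(0,A'))\leq\|A-A'\|_F^2/(2x^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
These facts are standard. Assertion (i) is the data processing inequality for
$\one_E$. For (ii) and (iii), write $\KL(P\|Q')=\KL(P\|Q)+\E_P\,G$ with
$G=\log(\rmd Q/\rmd Q')$, and for (ii) use
$\E_P\,G\leq\KL(P\|Q)+\log\E_Q\,\rme^G$. In (iv), the sum of the divergences in
the two directions is $\frac12\tr(A^{-1}(A-A')A'^{-1}(A-A'))$.
\end{proof}

For the next lemma, let $\zeta$ be a centred complex vector with jointly
Gaussian real and imaginary parts, whose coordinates are divided into groups of
at most $m$ elements. Let $A$ be the Hermitian covariance matrix of
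$(\zeta,\bar\zeta)$. Let $U$ multiply the groups by independent factors, uniform
on $\{\pm1,\pm\rmi\}$ and independent of $\zeta$. The covariance matrix $\Pi(A)$
of $(U\zeta,\overline{U\zeta})$ is obtained by keeping the entries
$\E[\zeta_i\bar\zeta_j]$ and $\E[\bar\zeta_i\zeta_j]$ with $i,j$ in the same
group, and setting all the others to zero. The map $\Pi$ is an average of unitary
conjugations, so it contracts $\|\cdot\|$ and $\|\cdot\|_4$. We denote by
$\zeta^\flat$ the Gaussian vector associated with $\Pi(A)$. Its groups are
independent and circular.

\begin{lemma}\label{lem:phase}
If $A\geq I$ and $8m\|A-\Pi(A)\|^2\leq1$, then
\[
\KL(U\zeta\,\|\,\zeta^\flat)\leq10\,m\,\|A-\Pi(A)\|_4^4\;.
\]
\end{lemma}

\begin{proof}
The vector $\sqrt2(\re\zeta,\operatorname{Im}\zeta)$ is a unitary image of
$(\zeta,\bar\zeta)$, so we may work with real matrices. Then $U$ is orthogonal
and block diagonal, with blocks of size at most $2m$, and it commutes with
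$\Pi(A)\geq I$. Put $F=\Pi(A)^{-1/2}(A-\Pi(A))\Pi(A)^{-1/2}$. Its norms are at
most those of $A-\Pi(A)$, and $\E[UFU^\top]=0$. We have to compare the mixture of
the laws $\mathcal N(0,I+UFU^\top)$ with $\mathcal N(0,I)$. Under
$\mathcal N(0,I)$, the product of the likelihood ratios of $\mathcal N(0,I+F_1)$
and $\mathcal N(0,I+F_2)$ has mean $\det(I-F_1F_2)^{-1/2}$. Hence, with
$G=FUFU^\top$,
\[
1+\chi^2=\E\det(I-G)^{-1/2}\leq\rme^{\|F\|_4^4}\;\E\,\rme^{\frac12\tr G}\;.
\]
Here we used $\|G\|\leq1/2$, $|\tr G^q|\leq\|G\|_F^2\|G\|^{q-2}$ for $q\geq2$,
and $\|G\|_F\leq\|F\|_4^2$.

Let $F_{ij}$ be the blocks of $F$ and $a_{ij}=\|F_{ij}\|_F^2$. A row sum of
$(a_{ij})$ is a sum of at most $2m$ diagonal entries of $F^2$. Therefore
\[
\max_i\sum_ja_{ij}\leq2m\|F\|^2\leq\frac14\;,\qquad
\sum_{i,j}a_{ij}^2\leq2m\|F\|_4^4\;.
\]
Write the factor of group $i$ as $\epsilon_iV_i$, with independent uniform
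$\epsilon_i\in\{\pm1\}$ and $V_i\in\{1,\rmi\}$. Then
$\tr G=\sum_{i,j}\epsilon_i\epsilon_jc_{ij}$, where $c_{ij}$ depends on
$(V_i,V_j)$ and $|c_{ij}|\leq a_{ij}$. Let $c^\circ$ be the off-diagonal part of
$(c_{ij})$, so that $\|c^\circ\|\leq1/4$. The decoupling inequality
\citep[Theorem~6.1.1]{Vershynin18} states that
$\E H(\epsilon^\top c^\circ\epsilon)\leq\E H(4\epsilon^\top c^\circ\epsilon')$
for convex $H$ and an independent copy $\epsilon'$ of $\epsilon$. As
$\cosh x\leq\rme^{x^2/2}$, we may then replace $\epsilon$ and $\epsilon'$ by
standard Gaussian vectors when $H$ is an exponential. This gives
\[
\E\big[\rme^{\frac12\epsilon^\top c^\circ\epsilon}\,\big|\,V\big]
\leq\det(I-4c^{\circ\top}c^\circ)^{-1/2}\leq\exp\Big(4\sum_{i\neq j}a_{ij}^2\Big)\;.
\]
The $c_{ii}$ are independent and centred, so Hoeffding's lemma gives
$\E\exp(\frac12\sum_ic_{ii})\leq\exp(\sum_ia_{ii}^2)$. We conclude that
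$\KL\leq\log(1+\chi^2)\leq(1+8m)\|F\|_4^4$.
\end{proof}

\begin{lemma}\label{lem:hermite}
There is a randomization that maps $\Lambda^2$ independent signs with a common
unknown mean $\mu$ to a variable whose law is
$\preceq\mathcal N(\mu/(4\Lambda),1)$.
\end{lemma}

\begin{proof}
Let $\rho=1/(4\Lambda)$, let $\varphi$ be the standard normal density, and define
the Hermite polynomials by $\rme^{xy-x^2/2}=\sum_qH_q(y)x^q/q!$. Given the signs
$s_1,s_2,\dots$, put
\[
Q(y)=\varphi(y)\sum_{q=0}^{\Lambda^2}\frac{\rho^qH_q(y)}{q!}\,s_1\cdots s_q\;.
\]
We have $\sum_q|H_q(y)|x^q/q!\leq\rme^{x|y|+x^2/2}$ for $x\geq0$. For $x=2\rho$
and $|y|\leq\Lambda$ this is at most $2$. On that interval the terms
$\rho^q|H_q(y)|/q!$ thus add up to at most $1/2$ over $q\geq1$, and to at most
$2^{-\Lambda^2}$ over $q>\Lambda^2$. It follows that $Q(y)>0$ and
$\E\,Q(y)\leq(1+2^{1-\Lambda^2})\varphi(y-\rho\mu)$ for $|y|\leq\Lambda$.
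Moreover $\int_\R Q=1$ and $\int_{|y|>\Lambda}|Q|$ is negligible. It suffices to
sample from the normalized restriction of $Q$ to $[-\Lambda,\Lambda]$.
\end{proof}

We need some notation from Fourier analysis. The Fej\'er density $F_D$ is the
probability density on the circle with Fourier coefficients $(1-|\ell|/D)_+$. For
integers $J\geq2$ and $n\geq1$, let $v_{n,J}$ be the even sequence that equals
$1$ for $|\ell|\leq n$, vanishes for $|\ell|\geq Jn$ and is affine in between. It
is the sequence of Fourier coefficients of $(JF_{Jn}-F_n)/(J-1)$. Given $D$, we
use the grid $\lambda_m=\pi(m-1/2)/D$, $1\leq m\leq D$. The vectors
$(\cos\ell\lambda_m)_m$, $0\leq\ell<D$, are orthogonal with squared norms at most
$D$, and for every even sequence $(x_q)$,
\begin{equation}\label{eq:dct}
\frac1D\sum_{m=1}^D\Big(\sum_{|q|<D}x_q\cos q\lambda_m\Big)\cos\ell\lambda_m=x_\ell\;,
\qquad|\ell|<D\;.
\end{equation}
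Finally, for a real sequence $\gamma$, we set
$\mathcal W_n(\gamma)=\bigotimes_{\ell=0}^{n-1}\mathcal N(\gamma(\ell),1/n)$.

\begin{lemma}\label{lem:simul}
Let $J=\lceil8R/f_-\rceil$, $n\leq M$ and $n'=Jn\Lambda^{10}$. There is a
randomization that maps $\mathcal W_{n'}(\gamma_f)$ to a law $\preceq P_n(f)$,
for all spectral densities with $f_-/2\leq f\leq2R$.
\end{lemma}

\begin{proof}
Let $D=Jn$ and $f^\circ=f*(JF_{D}-F_n)/(J-1)$. By the choice of $J$, this
function takes its values in $I=[f_-/4,4R]$. If $(y_\ell)$ has law
$\mathcal W_{n'}(\gamma_f)$, the variables
$(2\pi)^{-1}\sum_{|\ell|<D}v_{n,J}(\ell)y_{|\ell|}\cos\ell\lambda_m$ are Gaussian
with means $f^\circ(\lambda_m)$. List each of them twice. The resulting vector
has a known covariance matrix, of norm at most $D/n'=\Lambda^{-10}$. After adding
a suitable independent Gaussian vector, we have $2D$ independent variables, two
with law $\mathcal N(f^\circ(\lambda_m),\Lambda^{-10})$ for each $m$.

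We now map $\mathcal N(x,\Lambda^{-10})$, with $x\in I$ unknown, to a law
$\preceq\mathcal N(0,x)$. Add an independent imaginary part with law
$\mathcal N(0,\Lambda^{-10})$ and call the result $z$. If $z$ is at distance more
than $\Lambda^{-3}$ from $I$, replace it by a fixed point of $I$. The function
$p(y;z)=(2\pi z)^{-1/2}\rme^{-y^2/(2z)}$ is analytic in $\re z>0$ and has
integral one in $y$. For our values of $z$, its argument is $O(1/\Lambda)$ on
$|y|\leq\Lambda$, and $\int_{|y|>\Lambda}|p(y;z)|\,\rmd y$ is negligible. We
sample from the normalized restriction of $\re p(\cdot;z)$ to
$[-\Lambda,\Lambda]$. Before the replacement, $z$ is isotropic around $x$, and
$|z-x|>\Lambda^{-3}$ has probability $\rme^{-\Lambda^4/2}$. By the mean value
property, the density of the output is at most
\[
(1+\eta)\big(p(y;x)+C\rme^{-\Lambda^4/2}\big)\one_{\{|y|\leq\Lambda\}}
\]
with $\eta$ negligible. Since $p(y;x)\geq\rme^{-C\Lambda^2}$ for
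$|y|\leq\Lambda$, this law is $\preceq\mathcal N(0,x)$.

Up to $\preceq$, we have obtained independent variables $Y_m,Y_m'$ with law
$\mathcal N(0,f^\circ(\lambda_m))$. By~\eqref{eq:dct}, the Gaussian series
\[
(2\pi/D)^{1/2}\sum_{m=1}^D\big(Y_m\cos j\lambda_m+Y'_m\sin j\lambda_m\big)\;,
\qquad1\leq j\leq n\;,
\]
has autocovariance $v_{n,J}(\ell)\gamma_f(\ell)=\gamma_f(\ell)$ at the lags
$|\ell|<n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $N=M/2$ and $h=M/T$, and note that $h\leq M^{-\varepsilon}$. We relabel the
observations as $x_j=X_{t-N+j,T}$ for $j$ in the \emph{window} $-N\leq j<N$, and
we write $u_j=(t-N+j)/T$. The present is $u=u_N=t/T$.

\subsection{Decomposition of the covariance matrix}
Let $\Sigma$ be the covariance matrix of $(x_j)$. Let
$L=\lceil N^{1-\varepsilon}\rceil$ and $v=v_{L,2}$. Define $p_j$ and $r_j$ by
\[
v(\ell)\big(\gamma(u_j,\ell)-\gamma(u,\ell)\big)=p_j(\ell)+r_j(\ell)\;,\qquad
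p_j(\ell)=v(\ell)\sum_{q=1}^k\frac{\partial_u^q\gamma(u,\ell)}{q!}(u_j-u)^q\;.
\]
Thus $p_j(\ell)$ is a polynomial of degree at most $k$ in $j\in\Z$, bounded by
$C(1+|j|/N)^k$, and $p_N=0$. We set
\[
\Sigma_0(j,j-\ell)=\gamma(u,\ell)+p_j(\ell)\;,\qquad
\Sigma_1(j,j-\ell)=r_j(\ell)\;,\qquad\Sigma_2=\Sigma-\Sigma_0-\Sigma_1\;.
\]
The matrix $\Sigma_0$ is defined on $\Z^2$, while $\Sigma$, $\Sigma_1$ and
$\Sigma_2$ are set to zero outside the window. The three pieces need not be
symmetric. We claim that
\begin{equation}\label{eq:decomp}
\|\Sigma_1\|\leq Ch^\beta\;,\qquad\|\Sigma_2\|_F^2\leq Ch\;,\qquad\|\Sigma\|\leq C\;.
\end{equation}
Consider a matrix on the window with entries
$\int\rme^{\rmi(j-j')\lambda}G_j(\lambda)\,\rmd\lambda$. By summation by parts it
is a sum of Toeplitz matrices with some rows set to zero, so its norm is at most
$2\pi(\|G_{-N}\|_\infty+\sum_j\|G_{j+1}-G_j\|_\infty)$. On $[u-h,u]$, the Taylor
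remainder of $f(\cdot,\lambda)$ at $u$ is bounded by $Ch^\beta$ and has Lipschitz
constant at most $Ch^{\beta-1}$. The multiplier $v$ increases sup norms by a
factor of at most $3$. This proves the first bound. The same argument shows that
$\Sigma_0+\Sigma_1$ has a bounded norm on the window. Next, \eqref{eq:wls} and
Lemma~\ref{lem:rigid} give
\[
|\Sigma_2(j,j-\ell)|\leq\frac RT+\frac{2Rh}{|\ell|}\one_{\{|\ell|>L\}}\;.
\]
Hence $\|\Sigma_2\|_F^2\leq C(h^2+Mh^2/L)\leq Ch$, and~\eqref{eq:decomp} follows.

\subsection{Filters and weights}\label{app:filters}
Let $B=\lfloor\pi N/(80\Lambda^4)\rfloor$ and $w=\pi/(80\Lambda B)$, so that
$\Lambda^3/N\leq w\leq2\Lambda^3/N$. We say that a summable sequence $(e_j)$ has
its \emph{spectrum} in a set if
$\hat e(\lambda)=(2\pi)^{-1}\sum_je_j\rme^{-\rmi j\lambda}$ vanishes outside this
set, modulo $2\pi$. Let $\kappa$ be the characteristic function of the mean of
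$2\Lambda^2$ independent variables uniform on $[-w,w]$. The sequence
$(\kappa(j))$ is even, has its spectrum in $[-w,w]$, and satisfies
\begin{equation}\label{eq:kappa}
0\leq\kappa(j)\leq\min\Big(1,\frac{2N}{\Lambda|j|}\Big)^{2\Lambda^2}\;,\qquad
\kappa(j)\geq\frac12\quad\text{if }|j|w\leq1\;.
\end{equation}
In particular $\sum_{|j|\geq N/4}|j|^q\kappa(j)$ is negligible for each fixed $q$.

We use two kinds of filters. A \emph{packet} at $\xi$ is a sequence
$\kappa(j)\rme^{\rmi j\xi}$ multiplied by a polynomial in $j$ of degree at most
$C$. Its spectrum is in $[\xi-w,\xi+w]$. The \emph{band-pass filter} of an
interval $I=[\xi_-,\xi_+]\subset[0,\pi]$, possibly reduced to a point, is
\[
z^I_j=\frac{\kappa(j)}{2\pi}\int_{\xi_--3w}^{\xi_++3w}\rme^{\rmi j\lambda}\,\rmd\lambda\;.
\]
Its spectrum is in $[\xi_--4w,\xi_++4w]$, and $\hat z^I=1/(2\pi)$ on
$[\xi_--2w,\xi_++2w]$. We write $(S^\tau e)_j=e_{j-\tau}$ and
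$\langle e,e'\rangle_A=\sum_{j,j'}e_jA(j,j')\overline{e'_{j'}}$.

\begin{lemma}\label{lem:filters}
The following identities hold.
\begin{enumerate}[label=(\roman*)]
\item Let $e$ and $e'$ be shifts of filters or of their conjugates, with spectra
in subintervals of $[-\pi,\pi]$ whose interiors are disjoint. Then $e$ and $e'$
are orthogonal, and $\langle e,e'\rangle_{\Sigma_0}=0$.
\item If $b$ is a packet at a point of $I$, then
\[
\langle S^\tau z^I,S^\tau b\rangle_{\Sigma_0}
=\sum_\ell\overline{b_{-\ell}}\,\big(\gamma(u,\ell)+p_\tau(\ell)\big)\;.
\]
\item If, in addition, $\phi$ is a shift of $\kappa$ times a real polynomial of
degree at most $k$, and $A$ has finite support, then
\[
\sum_{\tau\in\Z}\phi(\tau)\langle S^\tau z^I,S^\tau b\rangle_{A}
=\sum_{j,\ell}\phi(j)\,\overline{b_{-\ell}}\,A(j,j-\ell)\;.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
All the sums converge absolutely by~\eqref{eq:kappa}. Shifts and multiplications
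by polynomials do not enlarge the spectrum. For fixed $\ell$,
$\Sigma_0(j,j-\ell)$ is a real polynomial in $j$, so (i) follows from Parseval's
identity. Parseval's identity also gives
$\sum_iz^I_i\,\overline{e_i}=\overline{e_0}$ whenever $e$ has its spectrum in
$[\xi_--2w,\xi_++2w]$. Taking $e_i=\Sigma_0(i+\tau,i+\tau-\ell)\,b_{i-\ell}$ and
summing over $\ell$ proves (ii). Taking $e_i=\phi(j-i)\,b_{i-\ell}$ gives
$\sum_\tau\phi(\tau)z^I_{j-\tau}\overline{b_{j-\ell-\tau}}=\phi(j)\overline{b_{-\ell}}$,
which proves (iii).
\end{proof}

We now choose the weights. Let $g$ be the probability on the integers
$|\tau|\leq N/4$ that is proportional to $\kappa$. For $0\leq q\leq k$, let
\[
d_q=q\Big\lfloor\frac{N}{2k+2}\Big\rfloor\;,\qquad
\psi_q(\tau)=\prod_{q'\neq q}\frac{N-\tau-d_{q'}}{d_q-d_{q'}}\;.
\]
The $\psi_q(\tau)$ are the Lagrange weights that extrapolate from the nodes
$\tau+d_q$ to the point $N$. For $|\tau|\leq N/4$ we have
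$\sum_q|\psi_q(\tau)|\leq C_0$, with $C_0$ depending only on $k$. Put
\[
\omega(j)=\sum_{q=0}^kg(j-d_q)\,\psi_q(j-d_q)\;.
\]
This sequence is supported in $[-N/4,3N/4]$, it satisfies
$\sum_j|\omega(j)|\leq C_0$, and $\sum_j\omega(j)P(j)=P(N)$ for all polynomials
$P$ of degree at most $k$. So $\omega_j=\omega(N-j)$
satisfies~\eqref{eq:weights}. Since $\sum_j\omega(j)p_j=p_N=0$, the sequence
\[
\gamma'(\ell):=\gamma(u,\ell)+\sum_j\omega(j)r_j(\ell)
=\gamma(u,\ell)+v(\ell)\sum_j\omega(j)\big(\gamma(u_j,\ell)-\gamma(u,\ell)\big)
\]
is real and even, and consists of the Fourier coefficients of a function bounded
by $C$. Let $\widetilde\gamma$ be the autocovariance of $\widetilde f_{t,T}$. By
Lemma~\ref{lem:rigid},
\begin{equation}\label{eq:gammaprime}
N\|\gamma'-\widetilde\gamma\|^2\leq CNh^2/L\leq Ch\;.
\end{equation}

\subsection{Almost independent signs}
Divide $[0,\pi)$ into $B$ half-open \emph{blocks} of length $\pi/B=80\Lambda w$.
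A finite family of frequencies $\bm\xi=(\xi_i)$ in $[0,\pi)$ is
\emph{admissible} if each block contains at most $\Lambda$ of them, and the first
and last blocks contain none. Such a family has at most $N$ members. Set
\[
m_0=\lceil5/\varepsilon\rceil\;,\qquad\nu=\Lambda^{-4m_0-2}\;,\qquad
\delta=\Lambda^{-4}\;,\qquad c=\delta\nu^2\;,
\]
and
\[
\mu(\xi)=c\sum_\ell\kappa(\ell)\gamma'(\ell)\rme^{\rmi\ell\xi}\;.
\]
The function $\mu$ is real and even. Since $\kappa$ is a characteristic function,
$|\mu|\leq Cc$. Let $P_{\bm\xi}$ be the law of independent signs with means
$\mu(\xi_i)$.

\begin{proposition}\label{prop:signs}
For every admissible $\bm\xi$ there is a randomization of $(x_j)$, which does not
depend on the array, on $t$ or on $T$, and whose output law $Q_{\bm\xi}$ satisfies
\[
\KL(Q_{\bm\xi}\|P_{\bm\xi})\leq C\big(Mh^{4\beta}+h+M^{-4}\big)\;.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: clusters and slots.}
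Two indices belong to the same \emph{cluster} if their frequencies lie in the
same connected component of $\bigcup_i[\xi_i-4w,\xi_i+4w]$. Divide each block
into $10\Lambda$ \emph{slots} of length $8w$, and call a slot free if its
interior does not meet this union. Each interval of the union meets the interior
of at most two slots, and at most $3\Lambda$ intervals meet a given block. Every
block thus has at least $4\Lambda$ free slots. We assign to each $i$ a free slot
of its own in the block of $\xi_i$, and we denote its centre by $\xi_i'$.
Moreover no component contains a whole block, so each component meets at most two
blocks. A cluster $\cC$ therefore has at most $2\Lambda$ elements, and the convex
hull $I_\cC$ of its frequencies has length at most $2\pi/B$.

\emph{Step 2: linear statistics.}
For each $i$ we define a packet at $\xi_i$ and a packet at $\xi_i'$ by
\[
b^i_j=\kappa(j)\rme^{\rmi j\xi_i}\;,\qquad
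\tilde b^i_j=\kappa(j)\rme^{\rmi j\xi'_i}\sum_{q<m_0}\frac{(\rmi j(\xi_i-\xi_i'))^q}{q!}\;.
\]
They almost agree at short lags:
\begin{equation}\label{eq:move}
|b^i_\ell-\tilde b^i_\ell|\leq(2\pi L/B)^{m_0}\leq N^{-4}\qquad\text{for }|\ell|\leq2L\;.
\end{equation}
For a sequence $e$, let $\zeta(e)$ be $\sum_{-N\leq j<N}e_jx_j$ plus a circular
complex Gaussian noise of variance one, drawn afresh for each statistic. For each
cluster $\cC$, draw independently a shift $\tau=\tau_\cC$ from $g$. For
$i\in\cC$ and $0\leq q\leq k$, compute
\begin{align*}
Z_\cC&=\zeta\big(\nu N^{1/2}S^\tau z^{I_\cC}\big)\;,&
W_i&=\zeta\big(\nu N^{-1/2}S^\tau b^i\big)\;,\\
Z_{i,q}&=\zeta\big(\nu N^{1/2}S^{\tau+d_q}z^{\{\xi_i'\}}\big)\;,&
W_{i,q}&=\zeta\big(\nu N^{-1/2}S^{\tau+d_q}\tilde b^i\big)\;.
\end{align*}
We arrange these $O(N)$ statistics in groups: one group
$\{Z_\cC,W_i:i\in\cC\}$ for each cluster, and one group
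$\{Z_{i,q},W_{i,q}:0\leq q\leq k\}$ for each assigned slot. The filters of a
group have their spectra in the corresponding component or slot. These are
subintervals of $[0,\pi]$ with disjoint interiors.

The band-pass filters have norms at most $C\Lambda^4N^{-1/2}$ and the packets at
most $C\Lambda^{4m_0}N^{1/2}$. Each normalized filter thus has norm at most
$1/\Lambda$, and by~\eqref{eq:decomp} each statistic has variance at most $2$.
All the shifts are at most $3N/4$ in absolute value. By~\eqref{eq:kappa},
restricting the filters to the window changes their scalar products and the forms
$\langle\cdot,\cdot\rangle_{\Sigma_0}$ by negligible amounts.

\emph{Step 3: drawing the signs.}
Put $\psi^\circ_q=\psi_q-\one_{\{q=0\}}$ and
$V_i=\sum_q\psi^\circ_q(\tau)Z_{i,q}\overline{W_{i,q}}$. For
$s\in\{-1,1\}^\cC$, let
\begin{equation}\label{eq:kernel}
G_\cC(s)=\re\sum_{E\subset\cC}\frac1{|E|!}
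\prod_{i\in E}\big(\delta s_iZ_\cC\overline{W_i}\big)
\prod_{i\in\cC\setminus E}(1+\delta s_iV_i)\;.
\end{equation}
This is a multilinear polynomial in $s$ with constant term $1$. If all the
statistics in~\eqref{eq:kernel} have modulus at most $\Lambda$, then
$|G_\cC(s)-1|\leq(1+C\Lambda^{-2})^{2\Lambda}-1\leq1/2$. In that case we draw the
signs of $\cC$ from the probability $2^{-|\cC|}G_\cC$. Otherwise we draw them
uniformly. Given the statistics, this is done independently for the different
clusters. The randomization is now defined.

\emph{Step 4: decoupling the groups.}
Fix the shifts, and let $\zeta$ be the vector of all the statistics. Let $\Phi$
be the matrix whose rows are the normalized filters and their conjugates,
restricted to the window. The covariance matrix of $(\zeta,\bar\zeta)$ is
$A=I+\Phi\Sigma\Phi^*$. By Lemma~\ref{lem:filters}(i), the entries of
$\Phi\Phi^*$ and of $\Phi\Sigma_0\Phi^*$ that are deleted by $\Pi$ are
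negligible. A group has at most $2\Lambda+1$ elements, so
$\|\Phi\|^2\leq C/\Lambda$. Also, up to a negligible matrix,
\[
A-\Pi(A)=(\mathrm{id}-\Pi)\big(\Phi(\Sigma_1+\Sigma_2)\Phi^*\big)\;.
\]
Now $\|\Sigma_1\|_4^4\leq M\|\Sigma_1\|^4$ and $\|\Sigma_2\|_4\leq\|\Sigma_2\|_F$.
From~\eqref{eq:decomp} we get
\[
\|A-\Pi(A)\|\leq CM^{-\varepsilon/2}\;,\qquad
\|A-\Pi(A)\|_4^4\leq C\Lambda^{-4}\big(Mh^{4\beta}+h^2\big)+M^{-5}\;.
\]
The rule of Step~3 is unchanged when a group is multiplied by a complex number of
modulus one. It therefore gives the same law when applied to $\zeta$ and to
$U\zeta$. Let $Q^\flat$ be the law of the signs when it is applied to
$\zeta^\flat$, the shifts being random as before. Lemma~\ref{lem:phase}, data
processing and convexity yield
\begin{equation}\label{eq:decoupled}
\KL(Q_{\bm\xi}\|Q^\flat)\leq C\big(Mh^{4\beta}+h^2+M^{-4}\big)\;.
\end{equation}
The groups of $\zeta^\flat$ are independent given the shifts, and the law of a
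group depends only on the shift of its own cluster. Hence
$Q^\flat=\bigotimes_\cC Q^\flat_\cC$.

\emph{Step 5: the law of a cluster.}
Fix $\cC$ and its shift $\tau$, and take expectations under $\zeta^\flat$. By
Wick's formula for circular Gaussian vectors,
\[
\E\prod_{i\in E}\big(Z_\cC\overline{W_i}\big)
=|E|!\,\prod_{i\in E}\E\big[Z_\cC\overline{W_i}\big]\;.
\]
The $V_i$ are independent of each other and of the group of $\cC$. Consequently,
\begin{equation}\label{eq:product}
\E\,G_\cC(s)=\re\prod_{i\in\cC}\big(1+s_im_i(\tau)\big)\;,\qquad
m_i(\tau)=\delta\,\E\big[Z_\cC\overline{W_i}+V_i\big]\;,
\end{equation}
and $|m_i(\tau)|\leq C\delta$. A circular Gaussian variable of variance at most
$2$ has an absolute moment of order $4p$ at most $4^p(2p)!\leq16^p(p!)^2$. By
H\"older's inequality, $\prod_{i\in E}(Z_\cC\overline{W_i})$ has $L^2$ norm at
most $4^{|E|}|E|!$. So $G_\cC(s)$ has $L^2$ norm at most
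$(1+C\delta)^{2\Lambda}\leq2$. A statistic exceeds $\Lambda$ in modulus with
probability at most $\rme^{-\Lambda^2/2}$. By the Cauchy--Schwarz inequality,
$2^{|\cC|}Q^\flat_\cC(s)$ is equal to the average of~\eqref{eq:product} over
$\tau$, up to a negligible error.

\emph{Step 6: the means.}
Inside a group, $\zeta^\flat$ and $\zeta$ have the same Hermitian covariances.
Hence $m_i(\tau)=c\,\mathcal J_i^\tau(\Sigma)$, where
\[
\mathcal J_i^\tau(A)=\langle S^\tau z^{I_\cC},S^\tau b^i\rangle_A
+\sum_{q=0}^k\psi_q^\circ(\tau)
\langle S^{\tau+d_q}z^{\{\xi_i'\}},S^{\tau+d_q}\tilde b^i\rangle_A\;.
\]
We treat the three parts of $\Sigma$ in turn. We have $\sum_q\psi^\circ_q(\tau)=0$
and $\sum_q\psi^\circ_q(\tau)p_{\tau+d_q}=p_N-p_\tau=-p_\tau$.
Lemma~\ref{lem:filters}(ii) and~\eqref{eq:move} then give, for every $\tau$,
\begin{align*}
\mathcal J_i^\tau(\Sigma_0)
&=\sum_\ell\overline{b^i_{-\ell}}\,\gamma(u,\ell)
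+\sum_{|\ell|\leq2L}\Big(\overline{b^i_{-\ell}}-\overline{\tilde b^i_{-\ell}}\Big)p_\tau(\ell)\\
&=\sum_\ell\kappa(\ell)\rme^{\rmi\ell\xi_i}\gamma(u,\ell)+O(N^{-3})\;.
\end{align*}
For $\Sigma_1$ we average over $\tau$ and apply Lemma~\ref{lem:filters}(iii) to
each term. The truncation in the definition of $g$ has a negligible effect, and
$\sum_qg(j-d_q)\psi^\circ_q(j-d_q)=\omega(j)-g(j)$. Using~\eqref{eq:move} again,
\begin{align*}
\E_\tau\,\mathcal J_i^\tau(\Sigma_1)
&=\sum_{j,\ell}\Big(g(j)\,\overline{b^i_{-\ell}}
+(\omega(j)-g(j))\,\overline{\tilde b^i_{-\ell}}\Big)r_j(\ell)+O(N^{-3})\\
&=\sum_\ell\kappa(\ell)\rme^{\rmi\ell\xi_i}\sum_j\omega(j)r_j(\ell)+O(N^{-3})\;.
\end{align*}
By the definition of $\gamma'$, we can therefore write
$m_i(\tau)=\mu(\xi_i)+y_i(\tau)+y'_i(\tau)$, with
\[
y_i=c\big(\mathcal J_i^\tau(\Sigma_1)-\E_\tau\mathcal J_i^\tau(\Sigma_1)\big)\;,\qquad
y_i'=c\,\mathcal J_i^\tau(\Sigma_2)+O(N^{-3})\;.
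\]
The first error is centred and satisfies $|y_i|\leq C\delta h^\beta$. The number
$c\,\mathcal J_i^\tau(\Sigma_2)$ is $\delta$ times a bounded combination of $k+2$
entries of $\Phi\Sigma_2\Phi^*$, and distinct indices $i$ use distinct entries.
So, for all values of the shifts,
\begin{equation}\label{eq:yprime}
\sum_i|y_i'|^2\leq C\delta^2\|\Sigma_2\|_F^2+CN^{-5}\leq C\delta^2h+CN^{-5}\;.
\end{equation}

Now expand the product in~\eqref{eq:product}. It has at most $2\Lambda$ factors,
all equal to $1+O(\delta)$. Removing the $y_i'$ changes it by at most
$C\sum_{i\in\cC}|y_i'|$. In what remains, the term that is linear in the $y_i$
has mean zero, and the terms of higher order are bounded by
$C(\sum_{i\in\cC}|y_i|)^2\leq Ch^{2\beta}$. Thus
\[
\Big|2^{|\cC|}Q^\flat_\cC(s)-\prod_{i\in\cC}\big(1+s_i\mu(\xi_i)\big)\Big|
\leq Ch^{2\beta}+C\sum_{i\in\cC}\E_\tau|y_i'|+N^{-3}\;.
\]
The product on the left is at least $1/2$. Since $\log(1+\chi^2)$ is additive
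over the clusters, we obtain from~\eqref{eq:yprime} that
\begin{align*}
\log\big(1+\chi^2(Q^\flat\|P_{\bm\xi})\big)
&\leq CNh^{4\beta}+C\Lambda\sum_i\E_\tau|y_i'|^2+CN^{-5}\\
&\leq C\big(Mh^{4\beta}+h+M^{-4}\big)\;.
\end{align*}
The proposition follows from this bound, \eqref{eq:decoupled} and
Lemma~\ref{lem:info}(ii).
\end{proof}

\subsection{From the signs to a stationary sample}
Let $n'$ be as in Lemma~\ref{lem:simul}, let $D=256\Lambda^2n'/c^2$, and let
$(\lambda_m)_{m\leq D}$ be the associated grid. The number $D$ is at most $Cn$
times a fixed power of $\Lambda$. We can therefore choose $a$ such that, for
large $M$ and all $n\leq M/(\log M)^a$,
\begin{equation}\label{eq:density}
\vartheta:=\frac{\Lambda^2D}{B}\leq\frac{n(\log M)^a}{8M}\leq\frac18\;.
\end{equation}
In particular $2n'\leq D\leq B\leq\min(N,1/w)$.

Consider first the following ideal experiment. For each $m$, draw $\Lambda^2$
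independent points of $[-\pi,\pi]$ with density $F_D(\cdot-\lambda_m)$, and take
their absolute values. Call the whole family $\bm\xi$, and draw signs from
$P_{\bm\xi}$. These signs are independent, and the $\Lambda^2$ signs attached to
$m$ have mean
\[
\mu_m=c\sum_{|\ell|<D}\kappa(\ell)\Big(1-\frac{|\ell|}D\Big)\gamma'(\ell)\cos\ell\lambda_m\;.
\]
The $2D$ points $\pm\lambda_m$ are equally spaced on the circle, so that
$\sum_m(F_D(\cdot-\lambda_m)+F_D(\cdot+\lambda_m))=D/\pi$. The number of
frequencies in a given block is thus a sum of independent Bernoulli variables
with mean $\vartheta$. It exceeds $\Lambda$ with probability at most
$1/\Lambda!$, which is negligible. As $\vartheta\geq1/N$, the family $\bm\xi$ is
admissible with probability at least $1-3\vartheta$.

In the actual randomization we draw $\bm\xi$ conditionally on being admissible,
and we apply Proposition~\ref{prop:signs}. The conditioning adds at most
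$-\log(1-3\vartheta)\leq C\vartheta$ to the divergence between the joint laws of
the frequencies and the signs. So the divergence of the actual signs from the
ideal ones is at most $C(Mh^{4\beta}+h+\vartheta)$.

We next apply Lemma~\ref{lem:hermite} for each $m$. In the ideal experiment this
gives, up to $\preceq$, independent variables $Y_m$ with laws
$\mathcal N(\mu_m/(4\Lambda),1)$. By~\eqref{eq:dct}, the variables
$D^{-1}\sum_mY_m\cos\ell\lambda_m$, $0\leq\ell<n'$, are then independent and
Gaussian, with known variances at most $1/D$ and with means
\[
\frac{c}{4\Lambda}\,\kappa(\ell)\Big(1-\frac\ell D\Big)\gamma'(\ell)\;.
\]
By~\eqref{eq:kappa}, the known factor in front of $\gamma'(\ell)$ is at least
$c/(16\Lambda)$. After division by this factor the variances are at most $1/n'$,
and adding independent noise gives the law $\mathcal W_{n'}(\gamma')$. Let $\bm y$
be the result of the same operations on the actual signs.
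By~\eqref{eq:gammaprime},
\[
\log\big(1+\chi^2(\mathcal W_{n'}(\gamma')\|\mathcal W_{n'}(\widetilde\gamma))\big)
\leq n'\|\gamma'-\widetilde\gamma\|^2\leq Ch\;.
\]
Data processing and Lemma~\ref{lem:info}(ii) and (iii) now give
\begin{equation}\label{eq:whitenoise}
\KL\big(\bm y\,\|\,\mathcal W_{n'}(\widetilde\gamma)\big)
\leq C\big(Mh^{4\beta}+h+\vartheta\big)\;.
\end{equation}
Finally, $f_-/2\leq\widetilde f_{t,T}\leq2R$ for large $M$, by~\eqref{eq:bias}.
We apply the randomization of Lemma~\ref{lem:simul} to $\bm y$.
Then~\eqref{eq:main} follows from~\eqref{eq:density}, \eqref{eq:whitenoise} and
Lemma~\ref{lem:info}(iii).\qed

\section{Remaining proofs}\label{app:other}

\subsection{Proof of Lemma~\ref{lem:rigid}}
We may assume that $\ell>0$ and $u>u'$. Apply~\eqref{eq:wls} to the pairs
$(t,\ell)$ and $(t-\ell,-\ell)$, which refer to the same covariance. As
$\gamma(u,\cdot)$ is even, we get
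$|\gamma(t/T,\ell)-\gamma((t-\ell)/T,\ell)|\leq2R/T$. Start from
$t=\lfloor uT\rfloor$ and add up $\lfloor(u-u')T/\ell\rfloor$ consecutive such
inequalities. The result follows by letting $T\to\infty$, since
$\gamma(\cdot,\ell)$ is continuous.\qed

\subsection{Proof of Theorem~\ref{thm:length}}
(i) Apply Theorem~\ref{thm:main} with $\varepsilon=1/(2\beta+1)$ and
$M\sim T^{2\beta/(2\beta+1)}/\log T$, and take $b=a+2$. Then
$M(M/T)^{2\beta}\to0$, and the right-hand side of~\eqref{eq:main} tends to zero.
The covariance matrices of $P_n(\widetilde f_{t,T})$ and $P_n(f(t/T,\cdot))$ are
bounded from below by $\pi f_-I$. By~\eqref{eq:bias}, their difference has
Frobenius norm at most $Cn^{1/2}(M/T)^\beta\to0$. We conclude with
Lemma~\ref{lem:info}(iv) and Pinsker's inequality.

(ii) Let $\psi$ be a smooth non-negative function supported in $[-1,1]$, with
$\psi(0)=1$. Put $h=T^{-1/(2\beta+1)}$ and, for a small $x>0$,
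\[
f_0(u,\lambda)=\frac{f_-+R}2\;,\qquad f_1(u,\lambda)=\frac{f_-+R}2+xh^\beta\psi(u/h)\;.
\]
The arrays of independent centred Gaussian variables with these local spectral
densities satisfy~\ref{hyp:M}. The divergence between their rows of index $T$ is
at most $Cx^2Th^{2\beta+1}=Cx^2$. The two outputs of any randomization are thus
within $Cx$ in total variation. At $t=0$, the two targets are i.i.d.\ Gaussian
samples whose variances differ by $2\pi xh^\beta$. Since $nh^{2\beta}\to\infty$,
their total variation distance tends to one. Hence
$2\liminf\mathcal D_T(n)\geq1-Cx$, and we let $x\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:nongauss}}
We have $\chi^2(p_{e,u}\|p_{e,0})\leq u^2$. The divergence of the last $n$
observations from $p_{e,0}^{\otimes n}$ is therefore at most $n^3/T^2$, which
proves the first assertion.

The second rests on the fact that, on a very large alphabet, a randomization can
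only repeat observed points or guess. A similar idea is used for sample
amplification by \citet{AGSV20}. Cut $[0,1]$ into $J$ intervals of equal length,
and define the \emph{cell} of $x$ as the interval that contains $|x|$. Choose $e$
at random as follows: it equals $e_j$ on the first half of the $j$-th interval
and $-e_j$ on the second half, where the $e_j$ are independent uniform signs, and
it is extended evenly. Under each $p_{e,u}$ the cell is uniformly distributed.
Let $c_1>0$ be such that $\phi(-u)\leq1/2-4c_1u$ on $[0,1]$, and define
\[
E_e=\Big\{y\in[-1,1]^n:\ \text{the cells of the $y_i$ are distinct},\
\sum_{i=1}^ne(y_i)\geq\frac n2-\frac{c_1n^2}T\Big\}\;.
\]
Under $p_{e,0}$ the function $e$ has mean $1/2$. Chebyshev's inequality gives
$p_{e,0}^{\otimes n}(E_e)\geq1-\eta$, where $\eta=T^2/(c_1^2n^3)+T^2/J$.

Now let $Y$ be the output of a randomization. With probability at least
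$1-T^2/J$, the observations lie in distinct cells. Given such observations and
$Y$, the $e_j$ are independent. The conditional mean of $e_j$ is
$\pm\phi(t/T)$ if cell $j$ contains $X_{t,T}$, and zero if it contains no
observation. If the $Y_i$ lie in distinct cells, the $e(Y_i)$ are therefore
conditionally independent signs. As $\phi$ is positive and increasing, the sum of
their means is at most
\[
\sum_{i=1}^n\phi(-i/T)\leq\frac n2-\frac{2c_1n^2}{T}\;.
\]
By Chebyshev's inequality again, the event $Y\in E_e$ has probability at most
$\eta$. So, for some $e$, the total variation distance is at least $1-2\eta$. It
remains to let $J\to\infty$, and then $T\to\infty$.\qed

\subsection{Proof of Corollary~\ref{cor:sigma}}
Take $M$ and the largest $n$ allowed in the proof of
Theorem~\ref{thm:length}(i), and write $f=f(t/T,\cdot)$. By~\eqref{eq:bias} and
Parseval's identity, $n'\|\widetilde\gamma-\gamma_f\|^2\leq CM(M/T)^{2\beta}\to0$.
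In view of~\eqref{eq:whitenoise}, $\TV(\bm y,\mathcal W_{n'}(\gamma_f))\to0$. We
use the notation of the proof of Lemma~\ref{lem:simul}, where $D=Jn$. That proof
provides, up to $o(1)$ in total variation, independent variables $Y_m$ with laws
$\mathcal N(0,f^\circ(\lambda_m))$. Up to a known additive constant, the
statistic $D^{-1}\sum_m\log Y_m^2$ has mean $D^{-1}\sum_m\log f^\circ(\lambda_m)$,
and its variance is $O(1/n)$. It is thus enough to show that
\begin{equation}\label{eq:quadrature}
\frac\pi D\sum_{\lambda\in\mathcal G}\log f^\circ(\lambda)
=\int_{-\pi}^\pi\log f+O(n^{-1/2})\;,\qquad\mathcal G=\{\pm\lambda_m:m\leq D\}\;.
\end{equation}
We have $\int_{-\pi}^\pi F_n(x)|x|^s\,\rmd x=O(n^{-s})$ for $0<s<1$. Hence
$\|f^\circ-f\|_\infty=O(n^{-1/4})$ and, with $|\cdot|$ the distance on the circle,
\[
\log f^\circ(\lambda)=\log f(x)+\frac{f^\circ(\lambda)-f(x)}{f(x)}
+O\big(n^{-1/2}+|\lambda-x|^{1/2}\big)\;.
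\]
Multiply by $(\pi/D)F_n(\lambda-x)$, integrate over $x$ and sum over
$\lambda\in\mathcal G$. The grid $\mathcal G$ integrates trigonometric
polynomials of degree less than $2D$ exactly, and $F_n*f^\circ=F_n*f$. So the
left-hand side of~\eqref{eq:quadrature} equals
$\int\log f+\int(F_n*f-f)/f+O(n^{-1/2})$. By symmetry,
\[
\int\frac{F_n*f-f}{f}=\frac12\iint F_n(\lambda-x)\,
\frac{(f(\lambda)-f(x))^2}{f(\lambda)f(x)}\,\rmd\lambda\,\rmd x=O(n^{-1/2})\;,
\]
which proves~\eqref{eq:quadrature}.\qed

\end{document}
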